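# The Capacity of Data-Independent Filter Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A filter network compares its input only with the stored patterns linked to the hidden units that the input activates. This paper determines the optimal trade-off between the number of patterns, the work of a recall and the number of links, when the units are chosen independently of the stored patterns. The wrong patterns may be correlated with the input. In a memoryless model over finite alphabets the capacity has a single-letter formula. For $M$ worst-case patterns of length $\omega(\log M)$ and nonnegative correlation thresholds, combinations of supermajority filters are optimal for omission and commission errors at fixed weights, and spherical filters are optimal for Hamming and angular distance.

## 1 Introduction

An associative memory receives a stored pattern in which some 1's have been omitted and some 0's may have become 1's, and it has to recover the pattern. Lu and Revesz [14] compared two such memories: the Matcher Neural Network (MNN), which is built for omissions, and the Hamming Neural Network (HNN). They argued that one-sided and symmetric errors call for different networks. They also asked about other networks, about mixed errors and about analog data.

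Both networks compare the input with every stored pattern, so their exponential capacity costs exponential work at each recall. The usual remedy is a layer of hidden units. Each pattern is linked to some of the units, and only the patterns linked to an active unit are examined. This architecture underlies partial-match hashing [18], locality-sensitive hashing [12] and locality-sensitive filtering [4]. It is also close to the addressing layer of Kanerva's memory [13, 5]. Once work is counted, the capacity question becomes the question of which hidden units are best for a given kind of error.

The present paper answers this question for arbitrary Boolean units that are fixed before the patterns are seen. It proves three results.

1. For memoryless errors and memoryless wrong patterns over finite alphabets, the capacity at given exponents of work and of links has a single-letter formula (Theorems 3.1 and 3.2).
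2. For long worst-case binary patterns of fixed weight, the optimal exponents form the convex hull of the supermajority exponents of Ahle and Knudsen [1] (Theorems 4.1 and 4.2).
3. For long worst-case patterns in the Hamming cube or on the sphere, the spherical trade-off of [2, 6] is optimal along its whole length (Theorem 5.1). For patterns of density $1/2$, omission errors allow strictly smaller exponents (Theorem 5.2).

In the last two results, wrong patterns may have any correlation with the input up to a fixed nonnegative threshold.

The closest earlier results concern wrong patterns that are *independent* of the input. Motwani, Naor and Panigrahy [16] gave a lower bound for hashing in this case, and Dubiner [9] developed its information theory. Andoni et al. [2] and Christiani [6] found the trade-off for symmetric errors. Ahle and Knudsen [1] constructed filters for correlated sets as well, but their matching lower bound is for the independent case. For correlated wrong patterns, the main tool has been the log-convexity argument of O'Donnell, Wu and Zhou [17], adapted in [1, 6, 7]. It is sharp at the balanced point of the trade-off in limiting cases, such as vanishing distances or densities. The new step here is a coupling, Lemma 3.1, that reduces the correlated case to a single coordinate with no loss.

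Section 2 defines the model. Section 3 proves the reduction and the capacity formula. Section 4 treats worst-case omission and commission errors. Section 5 treats Hamming errors and analog data and compares them with omissions. Section 6 states what remains open.

## 2 Basic Definitions

Inputs are vectors $x\in\mathcal X^n$ and patterns are vectors $y\in\mathcal Y^n$. Logarithms are natural, $D$ is relative entropy, and $T_X,T_Y$ are the marginals of a joint distribution $T$.

**Definition 2.1** For binary vectors, $h(x,y)$ is the number of positions with $x_i=1$ and $y_i=0$. As in [14], $y$ *matches* $x$ if $h(x,y)=0$. □

**Definition 2.2** A *filter network* is a finite family of *units* $(A_j,B_j)$, where $A_j$ is a set of inputs and $B_j$ is a set of patterns. The family does not depend on the stored patterns. An input $x$ *activates* unit $j$ if $x\in A_j$, and a pattern $y$ is *linked* to unit $j$ if $y\in B_j$. The *candidates* are the stored patterns linked to an active unit. The *work* of a recall is the number of active units plus the number of their links. □

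This is the list-of-points model of [2], with no charge for storing empty lists. Finding the active units is also free. These conventions only strengthen the lower bounds.

Let $\mathcal X$ and $\mathcal Y$ be finite. Fix distributions $P$ and $Q$ on $\mathcal X\times\mathcal Y$ with the same two marginals, where $Q$ is everywhere positive. The input is related to the correct pattern by $P$ and to each wrong pattern by $Q$.

**Definition 2.3** In the *memoryless model* with $M$ patterns, the input and the first pattern have law $P^n$. Given the input $x$, the other patterns are drawn independently from $Q^n(\cdot\mid x)$. The network outputs a candidate with the largest ratio $\ell(x,y)=P^n(x,y)/Q^n(x,y)$, breaking ties uniformly. Recall is *correct* if the output is the first pattern in the list. □

**Example 2.1** Take uniform binary patterns, $Q=P_X\times P_Y$, and one unit that contains everything. If $P$ only omits 1's, the rule selects a matching pattern with the fewest extra 1's, which is the MNN. If $P$ is a binary symmetric channel with error probability below $1/2$, the rule is the HNN. □

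Four numbers describe a network:

$$a=\sum_j P_X^n(A_j),\qquad b=\sum_j P_Y^n(B_j),\qquad q=\sum_j Q^n(A_j\times B_j),\qquad s=P^n\Big(\bigcup_j A_j\times B_j\Big).$$

The expected number of links per pattern is $b$. The expected work lies between $a+(M-1)q$ and $2a+(M-1)q$. The correct pattern is a candidate with probability $s$.

**Definition 2.4** For a distribution $T$ supported within the support of $P$, the three *information rates* are

$$
\begin{aligned}
F(T)&=D(T\|P)-D(T_X\|P_X),\\
L(T)&=D(T\|P)-D(T_Y\|P_Y),\\
G(T)&=\min_{S:\ S_X=T_X,\ S_Y=T_Y}D(S\|Q)-D(T_X\|P_X).
\end{aligned}
$$

For distributions of pairs of length $n$, the same definitions apply with $P^n$ and $Q^n$. □

All three are continuous. They are conditional relative entropies, so they are nonnegative. They will govern the firing of units, the links, and the rejection of wrong patterns, respectively. The minimum in $G$ is familiar from distributed hypothesis testing [11].

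**Definition 2.5** For $\tau,\sigma\ge0$ let

$$\Gamma(\tau,\sigma)=\max\big\{\mathbb E[G(T)-F(T)]\ :\ \mathbb E\,T=P,\ \ \mathbb EF(T)\le\tau,\ \ \mathbb EL(T)\le\sigma\big\},$$

where $T$ is a random distribution, and let

$$C(\tau,\sigma)=\min\{D(P\|Q),\ \tau+\Gamma(\tau,\sigma)\}.\qquad\square$$

By compactness and Carathéodory's theorem, the maximum is attained by a $T$ with at most $|\mathcal X||\mathcal Y|+3$ values.

## 3 A Capacity Analysis of Filter Networks

**Lemma 3.1** Let $(X,Y)$ have a law $\pi$ supported within the support of $P^n$. Put $U_i=(X_{<i},Y_{>i})$, and let $T_i$ be the conditional law of $(X_i,Y_i)$ given $U_i$. Then

$$F(\pi)\ge\sum_{i=1}^n\mathbb EF(T_i),\qquad L(\pi)\ge\sum_{i=1}^n\mathbb EL(T_i),\qquad G(\pi)\le\sum_{i=1}^n\mathbb EG(T_i).$$

The choice of $U_i$ and the first two inequalities are standard in information theory and communication complexity [8, 3, 10]. The point is that the same $U_i$ gives the third inequality, in the opposite direction. Its proof builds a coupling one coordinate at a time, in the spirit of Marton [15].

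**Proof.** Reveal $Y$ from right to left. The chain rule and the convexity of $D$ give

$$F(\pi)=\sum_i\mathbb E\,D\big(\pi_{Y_i\mid X,Y_{>i}}\,\big\|\,P(\cdot\mid X_i)\big)\ge\sum_i\mathbb E\,D\big(\pi_{Y_i\mid X_i,U_i}\,\big\|\,P(\cdot\mid X_i)\big)=\sum_i\mathbb EF(T_i).$$

For $L$, reveal $X$ from left to right, and drop $Y_{<i}$ from the $i$th condition.

For $G$, write $T_{i,u}$ for the value of $T_i$ when $U_i=u$. Let $S_{i,u}$ attain the minimum in $G(T_{i,u})$. Starting from $X$, generate $Y'_n,\dots,Y'_1$ in this order. Draw $Y'_i$ with fresh randomness from

$$S_{i,u}(\cdot\mid X_i),\qquad u=(X_{<i},Y'_{>i}).$$

We claim that for $i=n,\dots,0$,

$$(X_{\le i},Y'_{>i})\ \text{ has the same law as }\ (X_{\le i},Y_{>i}).\tag{1}$$

This is clear for $i=n$. Suppose it holds for some $i\ge1$. Then $(X_{<i},Y'_{>i})$ is distributed as $U_i$. Given that its value is $u$, the letter $X_i$ has law $(T_{i,u})_X=(S_{i,u})_X$. Hence the draw is well defined, and $(X_i,Y'_i)$ has conditional law $S_{i,u}$. Therefore $Y'_i$ has conditional law $(S_{i,u})_Y=(T_{i,u})_Y$. This is (1) for $i-1$.

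The case $i=0$ says that the law $\pi'$ of $(X,Y')$ has the same marginals as $\pi$. Since $Q_X=P_X$, the chain rule and (1) give

$$G(\pi)\le D(\pi'\|Q^n)-D(\pi_X\|P_X^n)=\sum_i\mathbb E\,D\big(S_{i,U_i}(\cdot\mid X_i)\,\big\|\,Q(\cdot\mid X_i)\big)=\sum_i\mathbb EG(T_i).\qquad\square$$

**Lemma 3.2** For every filter network with $s>0$ there is a random distribution $T$ on $\mathcal X\times\mathcal Y$ such that

$$n\,\mathbb EF(T)\le\ln\frac as,\qquad n\,\mathbb EL(T)\le\ln\frac bs,\qquad n\,\mathbb E[F(T)-G(T)]\le\ln\frac qs,\qquad nD(\mathbb E\,T\|P)\le\ln\frac1s.$$

**Proof.** Partition the union of the rectangles into sets $E_j\subseteq A_j\times B_j$. Put $s_j=P^n(E_j)$ and discard the indices with $s_j=0$. Let $\pi_j$ be $P^n$ conditioned on $E_j$, so that $D(\pi_j\|P^n)=-\ln s_j$.

A distribution supported on a set $Z$ has relative entropy at least $-\ln\mu(Z)$ with respect to $\mu$. Every distribution with the marginals of $\pi_j$ is supported on $A_j\times B_j$. Therefore

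$$F(\pi_j)\le\ln\frac{P_X^n(A_j)}{s_j},\qquad L(\pi_j)\le\ln\frac{P_Y^n(B_j)}{s_j},\qquad F(\pi_j)-G(\pi_j)\le\ln\frac{Q^n(A_j\times B_j)}{s_j}.$$

Choose $j$ with probability $s_j/s$ and $i$ uniformly. Let $T$ be the $T_i$ of Lemma 3.1 for $\pi_j$. That lemma and the concavity of the logarithm give the first three claims.

Finally, $\mathbb E\,T$ is the average one-coordinate marginal of $P^n$ conditioned on the union. This conditional law has relative entropy $\ln(1/s)$ with respect to $P^n$. Superadditivity and convexity of $D$ give the last claim. □

**Theorem 3.1** In the memoryless model, let $0<R<C(\tau,\sigma)$ and $M=\lceil e^{Rn}\rceil$. There are filter networks with expected work at most $e^{\tau n+o(n)}$ and at most $e^{\sigma n+o(n)}$ expected links per pattern whose probability of correct recall tends to 1.

**Proof.** See Appendix. □

**Theorem 3.2** If $R>C(\tau,\sigma)$, then for every sequence of filter networks within the same bounds, the probability of correct recall tends to 0.

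**Proof.** See Appendix. □

Thus $C(\tau,\sigma)$ is the capacity. With unlimited work it equals $D(P\|Q)$, which in Example 2.1 is the information rate of the channel. The next theorem is the form of the converse needed when $\ln M$ is much smaller than $n$.

**Theorem 3.3** Let $0\le\lambda\le\kappa\le1$, and suppose that $\kappa F(T)+(1-\kappa)L(T)\ge\lambda G(T)$ for every one-coordinate $T$. Then every filter network of every length satisfies

$$s\le a^{\kappa-\lambda}\,b^{1-\kappa}\,q^{\lambda}.$$

For a random network, the same inequality holds for the means of $s,a,b,q$.

**Proof.** The hypothesis says that $(\kappa-\lambda)F+(1-\kappa)L+\lambda(F-G)\ge0$. The three coefficients are nonnegative and sum to 1. Apply Lemma 3.2, and then Hölder's inequality for the means. □

## 4 Worst-Case Omission and Commission Errors

A worst-case problem declares some input–pattern pairs *near* and some *far*. If a near pattern is stored, the network must return a pattern that is not far. It may stop at the first such candidate, so only the links to far patterns need to be counted in its work. From now on $M\to\infty$, and $n=n(M)$ is any length with $n/\ln M\to\infty$.

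**Definition 4.1** A pair of exponents $\rho,\sigma\ge0$ is *attainable* if there are random filter networks with the following properties.

- Every near pair shares a unit with probability at least $1/2$.
- Every input activates at most $M^{\rho+o(1)}$ units in expectation.
- Every pattern has at most $M^{\sigma+o(1)}$ links in expectation.
- Every far pair shares at most $M^{\rho-1+o(1)}$ units in expectation. □

Such a network stores $M$ patterns with $M^{1+\sigma+o(1)}$ links and recalls with work $M^{\rho+o(1)}$.

**Definition 4.2** Let $\delta>0$ and $\xi\ge0$. Let $w$ and $w'=w-\delta+\xi$ lie in $(0,1)$, and let $\xi<\gamma\le w'(1-w)$. In the *matcher problem*, patterns have $\lfloor wn\rfloor$ ones and inputs have $\lfloor w'n\rfloor$ ones. A pair is near if $h(x,y)\le\xi n$ and far if $h(x,y)\ge\gamma n$. The associated $P$ and $Q$ have means $(w',w)$, with $P(1,0)=\xi$ and $Q(1,0)=\gamma$. □

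Here $\delta$ and $\xi$ are the fractions of positions with omissions and commissions. The case $\xi=0$ is exact matching, and $\xi>0$ is the imperfect matching proposed in [14]. The upper limit on $\gamma$ says that $Q$ has nonnegative correlation, and equality is the independent case.

In the rest of the paper $P$ and $Q$ are binary, and $P$ has at least three nonzero entries.

**Definition 4.3** The region $\mathcal R(P,Q)$ is the closed convex hull of all $(\rho,\sigma)$ such that

$$\rho\ge\frac{F(T)}{G(T)},\qquad\sigma\ge\frac{L(T)}{G(T)}$$

for some $T$ with $G(T)>0$. For $0\le\kappa\le1$, let $\lambda(\kappa)$ be the infimum of $\kappa\rho+(1-\kappa)\sigma$ over this region. □

It suffices to take $T$ that minimizes $D(T\|P)$ for its two means. This leaves two real parameters, and the two ratios are then the supermajority exponents of [1].

The function $\lambda$ is concave and upper semicontinuous, hence continuous. So a point lies in $\mathcal R(P,Q)$ exactly when

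$$\kappa\rho+(1-\kappa)\sigma\ge\lambda(\kappa)\qquad\text{for all }0<\kappa<1.\tag{2}$$

If $F(T)=L(T)=0$, then on the support of $P$ the ratio $T/P$ depends on $x$ alone and also on $y$ alone, which forces $T=P$. Now take $T^\circ\ne P$ with $T^\circ(x\mid y)=P(x\mid y)$. Then $L(T^\circ)=0$ and

$$0<F(T^\circ)=D(T^\circ_Y\|P_Y)-D(T^\circ_X\|P_X)\le G(T^\circ).$$

Hence $(1,0)\in\mathcal R(P,Q)$, and $\lambda(\kappa)\le\kappa$.

**Lemma 4.1** Let $\alpha>\beta$ be the correlation coefficients of $P$ and $Q$, and put $\theta=\operatorname{artanh}\alpha-\operatorname{artanh}\beta$.

(a) Every point with $\sqrt\rho\cosh\theta+\sqrt\sigma\sinh\theta\ge1$ lies in $\mathcal R(P,Q)$.

(b) Suppose that $(P_\epsilon,Q_\epsilon)\to(P,Q)$ with unchanged supports, and that $P_\epsilon$ and $Q_\epsilon$ have the same marginals. A point that lies in every $\mathcal R(P_\epsilon,Q_\epsilon)$ lies in $\mathcal R(P,Q)$.

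**Proof.** See Appendix. □

**Lemma 4.2** Suppose that a worst-case problem admits two partial maps, from $\{0,1\}^m$ to its inputs and to its patterns, with the following properties. A $P^m$-random pair is sent to a near pair with probability $1-o(1)$. A $Q^m$-random pair is sent to a far pair with probability $1-e^{-\Omega(n)}$. Then every attainable point lies in $\mathcal R(P,Q)$.

**Proof.** Pull the network back through the maps. A vector on which a map is undefined belongs to no unit. The means of the four numbers satisfy $s\ge1/2-o(1)$, $a\le M^{\rho+o(1)}$ and $b\le M^{\sigma+o(1)}$. A pair cannot share more units than its input activates, so

$$q\le M^{\rho-1+o(1)}+e^{-\Omega(n)}M^{\rho+o(1)}=M^{\rho-1+o(1)}.$$

Theorem 3.3 with $\lambda=\lambda(\kappa)$ gives $(\kappa-\lambda)\rho+(1-\kappa)\sigma+\lambda(\rho-1)\ge0$. This is (2). □

**Theorem 4.1** For the matcher problem, every point of $\mathcal R(P,Q)$ is attainable.

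**Proof.** This is essentially the construction of [1], where an efficient implementation is also given. The Appendix has a proof in the present model. □

**Theorem 4.2** For the matcher problem, every attainable point lies in $\mathcal R(P,Q)$.

**Proof.** Fix a small $\epsilon>0$. Reserve two blocks of $\lfloor\epsilon n\rfloor$ positions, and let $m$ be the number of other positions. Extend an input of length $m$ by filling the second block with 0's and using the first block to reach the required weight. Extend a pattern by filling the first block with 1's and using the second block to reach the required weight. Leave the extension undefined when the weight cannot be reached. The blocks add nothing to $h(x,y)$.

Let $P_\epsilon$ and $Q_\epsilon$ have means

$$\frac{w'-\epsilon/2}{1-2\epsilon}\qquad\text{and}\qquad\frac{w-3\epsilon/2}{1-2\epsilon},$$

with $P_\epsilon(1,0)=\xi$ and $Q_\epsilon(1,0)=\gamma/(1-3\epsilon)$. For small $\epsilon$ they have the supports of $P$ and $Q$.

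On average each adjustable block needs $\epsilon n/2+O(1)$ ones. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, both extensions exist, a $P_\epsilon^m$-pair becomes near, and a $Q_\epsilon^m$-pair becomes far. When $\xi=0$, a $P_\epsilon^m$-pair always has $h=0$.

Lemma 4.2 puts the point in $\mathcal R(P_\epsilon,Q_\epsilon)$. Let $\epsilon\to0$ and apply Lemma 4.1(b). □

## 5 Comparison with Hamming Networks

Write bits as $\pm1$, and let $P_r(x,y)=(1+rxy)/4$. For these distributions the one-coordinate problem has a closed-form solution.

**Lemma 5.1** Let $P=P_\alpha$ and $Q=P_\beta$, where $-1<\beta<\alpha<1$, and put $\theta=\operatorname{artanh}\alpha-\operatorname{artanh}\beta$. For every $T$,

$$\sqrt{G(T)}\le\sqrt{F(T)}\,\cosh\theta+\sqrt{L(T)}\,\sinh\theta.$$

**Proof.** See Appendix. □

**Theorem 5.1** Let $0\le\beta<\alpha<1$. Let inputs and patterns range over the unit sphere of $\mathbb R^n$, or over the cube $\{\pm n^{-1/2}\}^n$. Call a pair near if its inner product is at least $\alpha$, and far if it is at most $\beta$. In both cases, $(\rho,\sigma)$ is attainable if and only if

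$$(1-\alpha\beta)\sqrt\rho+(\alpha-\beta)\sqrt\sigma\ \ge\ \sqrt{(1-\alpha^2)(1-\beta^2)}.\tag{3}$$

**Proof.** Condition (3) is the same as $\sqrt\rho\cosh\theta+\sqrt\sigma\sinh\theta\ge1$. Its sufficiency is known [2, 6] and is recalled in the Appendix.

For necessity it is enough to treat the cube. Take $\alpha<\alpha'<1$ and $-1<\beta'<\beta$. By Hoeffding's inequality and Lemma 4.2, an attainable point lies in $\mathcal R(P_{\alpha'},P_{\beta'})$. The set defined by (3) for $\alpha',\beta'$ is closed, convex and closed under increasing either coordinate. By Lemma 5.1 it contains that region. Let $\alpha'\to\alpha$ and $\beta'\to\beta$. □

**Corollary 5.1** Let $p\ge1$ and $c>1$. In $\ell_p^n$, call a pair near at distance at most 1 and far at distance at least $c$. Every attainable point satisfies

$$(c^p+1)\sqrt\rho+(c^p-1)\sqrt\sigma\ge2c^{p/2}.$$

**Proof.** Restrict the network to a cube scaled so that Hamming distance $\delta n$ becomes distance 1. Apply Theorem 5.1 with $\alpha=1-2\delta$ and $\beta=1-2c^p\delta$. As $\delta\to0$, $e^{2\theta}\to c^p$. □

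For $1\le p\le2$ this is exactly the curve reached by the filters of [6]. At $p=1$, $c=2$ and $\rho=0$ it gives $\sigma\ge8$, whereas the lower bound of [2] gives $\sigma\ge3$.

A network with a single unit yields an inequality about the cube itself.

**Corollary 5.2** Let $-1<\beta<\alpha<1$, and let $A\subseteq\{\pm1\}^n$ have density $\mu>0$. Then

$$\frac{P_\alpha^n(A\times A)}{\mu}\le\left(\frac{P_\beta^n(A\times A)}{\mu}\right)^{\lambda},\qquad\lambda=\frac{(1-\alpha)(1+\beta)}{(1+\alpha)(1-\beta)}.$$

**Proof.** Lemma 5.1 and the Cauchy–Schwarz inequality give $G\le e^\theta(F\cosh\theta+L\sinh\theta)$. Apply Theorem 3.3 to the unit $(A,A)$, with $\kappa=e^{-\theta}\cosh\theta$ and $\lambda=e^{-2\theta}$. □

At $\beta=0$ this is the classical small-set expansion inequality. For $\beta>0$ it improves the exponent $\ln\alpha/\ln\beta$ that follows from the argument of [17].

We can now compare the two kinds of error at equal Hamming distances.

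**Theorem 5.2** Let $0<\delta<\Delta\le1/2$. Consider the cube problem with near distance $\delta n$ and far distance $\Delta n$. If $(\rho,\sigma)$ is attainable for it, then for some $t<1$ the point $(t\rho,t\sigma)$ is attainable for the matcher problem with $w=1/2$, omission fraction $\delta$, $\xi=0$ and $\gamma=(\Delta-\delta)/2$. Up to rounding, this matcher problem has the same near and far distances.

**Proof.** The cube problem has $\alpha=1-2\delta$ and $\beta=1-2\Delta$. The matcher problem has correlation coefficients $k\alpha$ and $k\beta$, where $k=(1-4\delta^2)^{-1/2}>1$. Its parameter in Lemma 4.1 is

$$\theta'=\int_\beta^\alpha\frac{k\,dr}{1-k^2r^2}>\int_\beta^\alpha\frac{dr}{1-r^2}=\theta.$$

By Theorem 5.1, $\sqrt\rho\cosh\theta'+\sqrt\sigma\sinh\theta'>1$. Apply Lemma 4.1(a) and Theorem 4.1. □

As an example, let $\delta=0.1$ and $\Delta=0.2$. For Hamming errors, (3) becomes $13\sqrt\rho+5\sqrt\sigma\ge12$. For omissions, take $T$ concentrated on $(0,0)$ or on $(1,1)$. This gives the following exponents.

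| | Optimum for Hamming errors | Attainable for omissions |
|---|---|---|
| $\rho$ when $\sigma=0$ | $144/169>0.852$ | $\ln(6/5)/\ln(4/3)<0.634$ |
| $\sigma$ when $\rho=0$ | $144/25=5.76$ | $\ln(5/4)/\ln(8/7)<1.68$ |

## 6 Conclusion

For hidden units chosen independently of the patterns, the best network is determined by an optimization over one coordinate, even when the wrong patterns are correlated with the input. In particular, Theorem 5.2 establishes a form of the thesis of [14] that holds against every such network for Hamming errors.

The restriction to data-independent units is essential. Units adapted to the stored patterns beat Corollary 5.1 for $p=1$ and $p=2$ [2]. Their optimal exponents for the matcher problem are not determined here. Also left open are worst-case patterns with $\ln M$ proportional to $n$, and lower bounds for memories that do not work by scanning lists.

## A Appendix

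**Proof of Theorem 3.1.** Let the maximizer in Definition 2.5 take the values $T_u$ with probabilities $p_u>0$. Let $(U,X,Y)$ have law $p_uT_u(x,y)$, so that $(X,Y)$ has law $P$. Fix $\eta>0$ and draw $\lceil e^{n(I(U;X,Y)+\eta)}\rceil$ independent sequences from $p^n$.

Each sequence defines a unit. Its inputs are those whose joint type with the sequence is within total variation distance $\eta$ of the law of $(U,X)$. Its patterns are defined in the same way from $(U,Y)$.

The covering lemma [8] says that, with probability tending to 1, one of this many sequences has joint type with a $P^n$-random pair within $\eta$ of the law of $(U,X,Y)$. Hence $\mathbb E\,s\to1$.

By the method of types, one unit contains a random input, a random pattern, or a $Q^n$-random pair with probability at most $e^{-n(E-\eta')+o(n)}$. Here $\eta'\to0$ as $\eta\to0$, and $E$ is respectively

$$\sum_up_uD((T_u)_X\|P_X),\qquad\sum_up_uD((T_u)_Y\|P_Y),\qquad\sum_up_u\big[G(T_u)+D((T_u)_X\|P_X)\big].$$

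Since $I(U;X,Y)=\sum_up_uD(T_u\|P)$, the means of $a,b,q$ have exponents at most $\tau,\sigma,-\Gamma(\tau,\sigma)$, up to $\eta+\eta'$. By Markov's inequality, some network has $a,b,q$ and $1-s$ all at most five times their means. Let $\eta\to0$ slowly. Because $R<\tau+\Gamma(\tau,\sigma)$, the bounds on work and links hold.

Finally, take $R<R'<D(P\|Q)$. By the law of large numbers, the correct pattern has $\ell>e^{nR'}$ with probability tending to 1. Since $\ell$ has mean 1 under $Q^n$, the probability that some wrong pattern has $\ell\ge e^{nR'}$ is at most $Me^{-nR'}\to0$. □

**Proof of Theorem 3.2.** Suppose that recall is correct with probability at least $\epsilon>0$ along a subsequence. Then $s\ge\epsilon$ and $q\le e^{(\tau-R)n+o(n)}$. Take a weak limit point of the laws of the random distributions given by Lemma 3.2. By continuity, it satisfies the constraints of Definition 2.5 and has $\mathbb E[G-F]\ge R-\tau$. Thus $R\le\tau+\Gamma(\tau,\sigma)$.

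If all $M$ patterns were drawn as wrong patterns, then by symmetry the first would be output with probability at most $1/M$. The true model has density $\ell(X,Y)$ with respect to that one, where $Y$ is the first pattern. So for every $R'$ the probability of correct recall is at most

$$P^n(\ell>e^{nR'})+e^{nR'}/M.$$

This tends to 0 if $D(P\|Q)<R'<R$. Hence $R\le D(P\|Q)$ as well, which contradicts $R>C(\tau,\sigma)$. □

**Proof of Lemma 4.1.** For $t\in[0,1]^2$, let $\Lambda_P(t)$ be the least value of $D(T\|P)$ among distributions with means $t$. Regard $F,L,G$ as functions of $t$ by using the minimizing $T$. Their domain is the convex hull of the support of $P$. For fixed supports they are jointly continuous in $t,P,Q$.

The function $\Lambda_P$ is the Legendre transform of the logarithmic moment generating function of $P$. The covariance matrix is nonsingular, so $\Lambda_P$ is smooth near the mean, and its Hessian there is the inverse covariance matrix. The same holds for $Q$ and for the marginals. Let $z=(z_x,z_y)$ be the displacement of $t$ from the mean, measured in standard deviations. Then

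$$F=\frac{(z_y-\alpha z_x)^2}{2(1-\alpha^2)},\qquad L=\frac{(z_x-\alpha z_y)^2}{2(1-\alpha^2)},\qquad G=\frac{(z_y-\beta z_x)^2}{2(1-\beta^2)},\tag{4}$$

with errors $O(|z|^3)$ that are uniform over nearby pairs with the same supports.

(a) Choose $z$ with

$$z_y-\alpha z_x=\sqrt{\rho(1-\alpha^2)},\qquad z_x-\alpha z_y=\sqrt{\sigma(1-\alpha^2)}.\tag{5}$$

The identity

$$(1-\alpha^2)(z_y-\beta z_x)=(1-\alpha\beta)(z_y-\alpha z_x)+(\alpha-\beta)(z_x-\alpha z_y)$$

gives

$$\frac{z_y-\beta z_x}{\sqrt{1-\beta^2}}=\sqrt\rho\cosh\theta+\sqrt\sigma\sinh\theta\ge1.\tag{6}$$

Apply (4) to $\eta z$ and let $\eta\to0$. The limits of $F/G$ and $L/G$ are at most $\rho$ and $\sigma$.

(b) Fix $0<\kappa<1$ and write $H=\kappa F+(1-\kappa)L$. By (2), it is enough to show that $\liminf\lambda_\epsilon(\kappa)\ge\lambda(\kappa)$. Otherwise there are $\lambda'<\lambda(\kappa)$ and points $t_\epsilon$ with $H_\epsilon(t_\epsilon)<\lambda'G_\epsilon(t_\epsilon)$ along a sequence $\epsilon\to0$. We may assume that $t_\epsilon\to t$.

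If $t$ is not the mean of $P$, then $0<H(t)\le\lambda'G(t)$, contrary to the definition of $\lambda(\kappa)$.

If $t$ is the mean, divide by $|z_\epsilon|^2$ and pass to a limit $z$ of $z_\epsilon/|z_\epsilon|$. The quadratic parts given by (4) satisfy $0<H_2(z)\le\lambda'G_2(z)$, since $H_2$ is positive definite. But $H\ge\lambda(\kappa)G$ along the ray through $z$ gives $H_2(z)\ge\lambda(\kappa)G_2(z)$, a contradiction. □

**Proof of Theorem 4.1.** The attainable set is closed, by a diagonal argument. It is therefore enough to attain a finite convex combination

$$(\rho,\sigma)=\sum_up_u\left(\frac{F(T_u)}{G(T_u)},\frac{L(T_u)}{G(T_u)}\right),\qquad p_u>0.$$

Replacing $T_u$ by $T^\circ$ where necessary, we may assume $F(T_u)\le G(T_u)$. The means $t_u$ of $T_u$ then satisfy $\Lambda_P(t_u)\le\Lambda_Q(t_u)$. Put $k_u=\lceil p_u\ln M/G(T_u)\rceil$, and round $T_u$ within its support to a type with denominator $k_u$.

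A unit with noise level $\eta$ samples $k_u$ positions for each $u$, uniformly and with replacement. Each sample is marked with probability $\eta$. A marked sample carries a random bit of mean $w'$, which is used in place of the input's bit. The unit contains an input, or a pattern, if in each group its samples have the corresponding marginal of the rounded $T_u$.

Let $K=\lceil\ln M\rceil$ and $\epsilon>0$. For each $\eta\in\{0,1/K,\dots,1\}$, take

$$\Big\lceil M^\epsilon\exp\sum_uk_uD(T_u\|P)\Big\rceil$$

independent units. By the method of types, the expected numbers of active units and of links per pattern are at most $M^{\rho+\epsilon+o(1)}$ and $M^{\sigma+\epsilon+o(1)}$.

For a fixed pair, the samples are independent and identically distributed. Their means tend to $(w',w)$, and their covariance is $1-\eta$ times the empirical covariance of the pair.

A near pair has covariance at least that of $P$, up to $o(1)$, and the covariance of $P$ is positive. Some noise level therefore gives the sample law $P+o(1)$. A unit at that level contains the pair with probability at least $M^{-o(1)}\exp(-\sum_uk_uD(T_u\|P))$. So the pair shares a unit with probability tending to 1.

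For far pairs, every limit $\widetilde Q$ of sample laws has covariance at most that of $Q$, because the latter is nonnegative. Thus $Q$ lies on the segment from $P$ to $\widetilde Q$. The quantity $\Lambda_S(t_u)$ is convex in $S$, so $\Lambda_P(t_u)\le\Lambda_Q(t_u)$ implies $\Lambda_{\widetilde Q}(t_u)\ge\Lambda_Q(t_u)$. By compactness and the lower semicontinuity of $D$, every far pair shares in expectation at most

$$M^{\epsilon+o(1)}\exp\sum_uk_u\big[D(T_u\|P)-\Lambda_Q(t_u)\big]=M^{\rho-1+\epsilon+o(1)}$$

units. Let $\epsilon\to0$ slowly. □

**Proof of Lemma 5.1.** By continuity we may assume that both marginals of $T$ are positive. Keep them fixed, and let $T_r$ minimize $D(\cdot\|P_r)$ among their couplings. Let $\Lambda(r)$ be the minimum, and put

$$F_r=\Lambda(r)-D(T_X\|P_X),\qquad L_r=\Lambda(r)-D(T_Y\|P_Y).$$

Then $F(T)\ge F_\alpha$, $L(T)\ge L_\alpha$ and $G(T)=F_\beta$.

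The minimizer is an exponential tilt,

$$T_r(x,y)=(1+ux)(1+vy)P_r(x,y)/Z,\qquad Z=1+ruv,$$

where $u,v\in(-1,1)$ depend smoothly on $r$. By Legendre duality, $\Lambda(r)$ is the maximum over $u,v$ of

$$\mathbb E_T\ln(1+uX)+\mathbb E_T\ln(1+vY)-\ln(1+ruv).$$

Hence $\Lambda'(r)=-uv/Z$. We first prove that

$$(1-r^2)\,uv/Z\le2\sqrt{F_rL_r}.\tag{7}$$

This is trivial if $uv\le0$. By symmetry we may assume $0<u\le v$.

Let $\psi(z)=z\ln z$, and let $X$ be a uniform sign. Conditioning on the first letter gives

$$ZF_r=\mathbb E\Big[(1+uX)\Big(\tfrac{1+rX}2\psi(1+v)+\tfrac{1-rX}2\psi(1-v)-\psi(1+rvX)\Big)\Big].$$

The inner expression is $(1-r^2)v^2$ times the second divided difference of $\psi$ at the three displayed points. By the Hermite–Genocchi formula, that divided difference is half the mean of $\psi''(z)=1/z$ at a uniformly random convex combination of the points. Let $(\Theta_1,\Theta_2,\Theta_3)$ be uniform on the simplex and independent of $X$, and put $W=\Theta_1-\Theta_2+rX\Theta_3$. Then

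$$ZF_r=\tfrac12(1-r^2)v^2K(u,v),\qquad ZL_r=\tfrac12(1-r^2)u^2K(v,u),\qquad K(u,v)=\mathbb E\,\frac{1+uX}{1+vW}.$$

So (7) amounts to $K(u,v)K(v,u)\ge1$.

Consider first $u=v$, and write $v'=rv$. Direct calculation gives

$$
\begin{aligned}
ZF_r&=\mathbb E\Big[(1+vX)(1+v'X)\ln\frac{1+vX}{1+v'X}\Big]
=\int_{v'}^v\frac{v+v'-z(1+vv')}{1-z^2}\,dz\\
&=\frac{v^2-v'^2}2+\int_{v'}^v\frac{z(v-z)(z-v')}{1-z^2}\,dz.
\end{aligned}
$$

The last integrand is nonnegative for $z\ge0$. If $v'<0$, its values at $z$ and $-z$ add up to $2z^2(v+v')/(1-z^2)\ge0$. Hence the integral is nonnegative, and $K(v,v)\ge1$ for every $0<v<1$.

Since $W$ is symmetric, $K(0,v)=1+vN(v)$, where

$$N(v)=\mathbb E\,\frac{vW^2}{1-v^2W^2}>0.$$

The function $K$ is affine in its first argument. Its values at $0$ and on the diagonal therefore give, with $d=v-u$,

$$K(u,v)\ge1+dN(v),\qquad K(v,u)\ge1-dN(u).$$

Moreover,

$$N'(v)=\mathbb E\,\frac{W^2+v^2W^4}{(1-v^2W^2)^2}\ge N(v)^2,$$

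so $1/N(u)-1/N(v)\ge d$. It follows that $1-dN(u)>0$ and

$$K(u,v)K(v,u)\ge1+d\big[N(v)-N(u)-dN(u)N(v)\big]\ge1.$$

This proves (7).

Now let $r=\tanh(\operatorname{artanh}\alpha-t)$ for $0\le t\le\theta$. Both $F_r$ and $L_r$ have $t$-derivative $(1-r^2)uv/Z$. For $\epsilon>0$ put $f=\sqrt{F_r+\epsilon}$ and $g=\sqrt{L_r+\epsilon}$. By (7), $f'\le g$ and $g'\le f$. Therefore

$$f(t)\cosh(\theta-t)+g(t)\sinh(\theta-t)$$

is nonincreasing. Compare $t=\theta$ with $t=0$, and let $\epsilon\to0$. □

**Proof of sufficiency in Theorem 5.1.** These are the spherical filters of [2, 4, 6]. We may assume equality in (3), and hence in (6). Take $z$ as in (5). Then $z_x,z_y\ge0$, and for $r\in\{\alpha,\beta\}$ we have $z_x\ge rz_y$ and $z_y\ge rz_x$.

A unit draws a standard Gaussian vector $g$. It contains $x$ if $\langle g,x\rangle\ge z_x\sqrt{2\ln M}$, and it contains $y$ if $\langle g,y\rangle\ge z_y\sqrt{2\ln M}$. These events have probabilities $M^{-z_x^2+o(1)}$ and $M^{-z_y^2+o(1)}$.

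By Slepian's inequality, their joint probability increases with the inner product $r$ of the pair. For $r\in\{\alpha,\beta\}$, the Gaussian density on the relevant quadrant is largest at its corner, so the joint probability is

$$M^{-z_x^2-(z_y-rz_x)^2/(1-r^2)+o(1)}.$$

This equals $M^{-z_x^2-\rho+o(1)}$ at $r=\alpha$ and $M^{-z_x^2-1+o(1)}$ at $r=\beta$. Since $z_x^2+\rho=z_y^2+\sigma$, a network of $M^{z_x^2+\rho+o(1)}$ independent units satisfies Definition 4.1. □
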